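# Quantum Volunteer's Dilemma: A Short Proof of the Equilibrium Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Koh, Kumar, and Goh quantized the cost-sharing volunteer's dilemma for $n\ge2$ players, with benefit $2$, total cost $1$, maximal entanglement, and the two-parameter strategies of Eisert, Wilkens, and Lewenstein. Their main theorem says that when all players apply the phase $\pi/n$, everyone volunteers and earns $2-1/n$, and that this profile is a Nash equilibrium exactly when $n\le9$. We give a short, self-contained proof that does not use the game's general outcome distribution. It computes one inner product and observes that, against opponents who apply phases, every deviation acts as a lottery between a phase and a bit flip. The same argument determines all equilibria consisting of phase strategies. It thereby recovers their theorem for even $n$ and gives a symmetric, Pareto optimal equilibrium of the same game for every $n\ge2$.

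## 1 Introduction

In Diekmann's volunteer's dilemma [1], a group obtains a benefit provided that at least one member pays for it, and each member would like someone else to pay. Weesie and Franzen [2] studied the version in which the volunteers split the cost. Its symmetric equilibrium is inefficient, because players who randomize independently will sometimes all abstain.

Koh, Kumar, and Goh [3] removed this inefficiency by passing to the Eisert–Wilkens–Lewenstein (EWL) framework [4], in which each player applies a unitary from a two-parameter family to one qubit of an entangled state. They considered the profiles $Q^n$ and $A^n$, in which everyone applies the phase $\pi/n$ or $\pi/2$, respectively. Their main theorem [3, Theorem 9] shows that $Q^n$ is a Nash equilibrium exactly when $n\le9$. Its companion [3, Theorem 10] shows that $A^n$ is one exactly when $n$ is even. These equilibria are Pareto optimal and pay more than the classical symmetric equilibrium.

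The proof in [3] first finds the probabilities of all $2^n$ outcomes at an arbitrary profile. It then specializes that formula four times: to $Q^n$, to $A^n$, and to deviations from each. The cutoff at $n=9$ comes from the stationary points of $\sin^2(\pi x)-x$ and some numerical evaluations.

Here we replace the formula and its specializations with three observations.

1. If all players apply phases, the outcome is unanimous, and one inner product gives its distribution.
2. A player who applies a bit flip instead of the identity reverses their own decision and nobody else's.
3. Every strategy is a superposition of a phase and the flip. Against phases, the two parts cannot interfere, since one gives only unanimous outcomes and the other never does.

The resulting criterion covers $Q^n$ and $A^n$ together, and its proof needs no sign bookkeeping or parity cases. The cutoff then comes down to $9<\pi^2<10$. The criterion also supplies symmetric equilibria for odd $n\ge11$, where both $Q^n$ and $A^n$ fail. To our knowledge, these have not been recorded before.

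Section 1.1 describes earlier work, and Section 2 fixes terminology and recalls the classical game. Section 3 defines the quantum game and proves the results, with the whole proof of the main theorem in Sections 3.2 and 3.3. Section 4 concludes.

### 1.1 Related work

The phase $\pi/2$ is the equilibrium strategy of the two-player quantum prisoner's dilemma [4]. That paper also chose the entangling gate to commute with the classical moves, which is our second observation. The first observation is the standard fact that local phases add on a Greenberger–Horne–Zeilinger state, as used in frequency metrology [5].

The closest predecessor of [3] is the work of Flitney and Hollenberg [6], who used the phase $\pi/n$ in an $n$-player prisoner's dilemma. They state, without derivation, a four-term formula for the payoff of a deviation from that profile, and then compare the two extreme deviations [6, Eqs. (25)–(27)]. The lottery in our third observation can be read off from their formula, and from the final formulas in [3], where disjoint supports are also used to remove a cross term. Our contribution is to obtain the lottery directly, against arbitrary phases, so that the calculation leading to those formulas is no longer needed.

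More recently, Hebdon and Koh [7] found how much entanglement $Q^n$ and $A^n$ need in order to remain equilibria. They extend the general formula of [3] and specialize it to each profile. Remark 8 recovers their thresholds from our argument. Díaz Agreda et al. [8] ran $Q^n$ on quantum hardware for $2\le n\le9$.

Benjamin and Hayden [9] showed that the EWL equilibrium depends on the restriction to two-parameter strategies. As in [3, 7], all our quantum equilibrium statements are relative to that strategy set.

## 2 Preliminaries

### 2.1 Game-theoretic concepts

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$ is the set of players. A *profile* lists one strategy for each player, and is *symmetric* if these strategies coincide. It is a *Nash equilibrium* if no player can raise their expected payoff by changing only their own strategy. It is *Pareto optimal* if no other profile pays some player more and no player less.

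### 2.2 Classical volunteer's dilemma

Each player either volunteers or abstains. With $k\ge1$ volunteers, a volunteer earns $2-1/k$ and an abstainer earns $2$. With no volunteers, everyone earns $0$. The payoffs therefore sum to $2n-1$ whenever someone volunteers. Hence, for any distribution of decisions, the expected payoffs $u_a$ satisfy

$$
\sum_{a=1}^n u_a=(2n-1)\,\mathbb P(\text{someone volunteers}). \tag{1}
$$

Suppose that the players volunteer independently with a common probability $\alpha$. In an equilibrium we must have $\alpha<1$, since a player would abstain if all the others were sure to volunteer. By symmetry and (1), each player then earns

$$
\left(2-\tfrac1n\right)\bigl(1-(1-\alpha)^n\bigr)<2-\tfrac1n. \tag{2}
$$

This is the classical benchmark of [3, Theorem 6]. Exactly one $\alpha$ gives an equilibrium [2], but we will not need this fact.

## 3 Quantum volunteer's dilemma

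### 3.1 Game setup

We recall the game $G^{(n)}_{\mathrm{QVD}}$ of [3]. Let

$$
Y=\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix},\qquad
J=\frac{I-\mathrm iY^{\otimes n}}{\sqrt2},\qquad
U(\theta,\phi)=\begin{pmatrix}\mathrm e^{\mathrm i\phi}\cos\frac\theta2&\sin\frac\theta2\\ -\sin\frac\theta2&\mathrm e^{-\mathrm i\phi}\cos\frac\theta2\end{pmatrix}.
$$

Each player $j$ picks a strategy $(\theta_j,\phi_j)$ in $\Theta=[0,4\pi)\times[0,2\pi)$. The final state

$$
J^\dagger\Bigl(\bigotimes_{j=1}^nU(\theta_j,\phi_j)\Bigr)J\,|0^n\rangle \tag{3}
$$

is measured in the computational basis. Player $j$ volunteers if bit $j$ is $0$ and abstains if it is $1$. Thus $|0^n\rangle$ means that everyone volunteers, and $|1^n\rangle$ means that nobody does. We call these two outcomes *unanimous*. A player's payoff is the expected value of the payoff in Section 2.2.

We call the strategy $(0,\phi)$ *the phase $\phi$*, and the strategy $(\pi,0)$ *the flip*. Their unitaries are $P(\phi)=\operatorname{diag}(\mathrm e^{\mathrm i\phi},\mathrm e^{-\mathrm i\phi})$ and $F=\mathrm iY$. Separating the diagonal and off-diagonal entries of $U$ gives

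$$
U(\theta,\phi)=\cos\tfrac\theta2\;P(\phi)+\sin\tfrac\theta2\;F. \tag{4}
$$

### 3.2 Payoffs against phase strategies

We begin with the only amplitude that the proof requires.

**Lemma 1.** *Suppose that all players choose phases, with sum $\Phi$. Then everyone volunteers with probability $\cos^2\Phi$, and otherwise nobody does. In particular, each player's payoff is $(2-\frac1n)\cos^2\Phi$.*

*Proof.* The operators $J$, $J^\dagger$, and $D=\bigotimes_jP(\phi_j)$ preserve the span of $|0^n\rangle$ and $|1^n\rangle$, so the outcome is unanimous. The state $J|0^n\rangle$ has a coefficient of squared modulus $\frac12$ on each of these two vectors, and $D$ multiplies them by $\mathrm e^{\mathrm i\Phi}$ and $\mathrm e^{-\mathrm i\Phi}$, respectively. Hence

$$
\langle0^n|J^\dagger DJ|0^n\rangle=\tfrac12\mathrm e^{\mathrm i\Phi}+\tfrac12\mathrm e^{-\mathrm i\Phi}=\cos\Phi. \qquad\square
$$

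This is enough to determine the best response to any collection of phases.

**Theorem 2.** *A profile of phases $\phi_1,\dots,\phi_n$ with sum $\Phi$ is a Nash equilibrium of $G^{(n)}_{\mathrm{QVD}}$ if and only if*

$$
\Phi\in\pi\mathbb Z\qquad\text{and}\qquad\sin^2\phi_a\ge\tfrac1n\quad\text{for every }a\in[n].
$$

*Proof.* Fix a player $a$, and let $\beta=\Phi-\phi_a$ be the sum of the other phases. Consider the responses available to $a$.

*A phase $\phi$.* By Lemma 1, this pays $(2-\frac1n)\cos^2(\beta+\phi)$. The best phase therefore pays $2-\frac1n$.

*The flip.* The operator $F=\mathrm iY$ on qubit $a$ commutes with $J^\dagger$, so it can be applied last in (3). The outcome is thus that of playing the phase $0$, with $a$'s decision reversed. By Lemma 1, $a$ is the only abstainer with probability $\cos^2\beta$, and is otherwise the only volunteer. The flip therefore pays $2\cos^2\beta+\sin^2\beta=2-\sin^2\beta$.

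*Any $(\theta,\phi)\in\Theta$.* By (4), the final state is $\cos\frac\theta2$ times the final state for the phase $\phi$, plus $\sin\frac\theta2$ times the final state for the flip. The first state is supported on unanimous outcomes. The second is supported on non-unanimous outcomes, because $n\ge2$. So the outcome distribution is the mixture of the two preceding ones with weights $\cos^2\frac\theta2$ and $\sin^2\frac\theta2$, and it pays no more than the better of them.

Player $a$ therefore has no profitable deviation exactly when

$$
\left(2-\tfrac1n\right)\cos^2\Phi\;\ge\;\max\left\{2-\tfrac1n,\;2-\sin^2\beta\right\}.
$$

This holds if and only if $\Phi\in\pi\mathbb Z$ and $\sin^2\beta\ge\frac1n$. Finally, $\sin^2\beta=\sin^2\phi_a$ when $\Phi\in\pi\mathbb Z$. $\square$

### 3.3 Symmetric Nash equilibria for $n\le9$

Let $Q^n$ be the profile in which every player chooses $Q=(0,\pi/n)$. We can now prove the main theorem.

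**Theorem 3** (Koh, Kumar, and Goh [3, Theorem 9]). *At the profile $Q^n$ of $G^{(n)}_{\mathrm{QVD}}$, every player volunteers with probability $1$ and has payoff $2-\frac1n$. Moreover,*

a) *$Q^n$ is a Nash equilibrium for $2\le n\le9$;*

b) *$Q^n$ is not a Nash equilibrium for $n\ge10$.*

*Proof.* Here $\Phi=\pi$, so Lemma 1 gives the first assertion. By Theorem 2, $Q^n$ is an equilibrium if and only if $\sin^2\frac\pi n\ge\frac1n$.

a) For $n=2,3,4,5$, the value $\sin^2\frac\pi n$ is at least $1,\frac34,\frac12,\frac14$, respectively. For $6\le n\le9$, concavity of sine on $[0,\frac\pi6]$ gives $\sin\frac\pi n\ge\frac6n\sin\frac\pi6=\frac3n$, so $\sin^2\frac\pi n\ge\frac9{n^2}\ge\frac1n$.

b) For $n\ge10$, we have $\sin^2\frac\pi n<\frac{\pi^2}{n^2}<\frac{10}{n^2}\le\frac1n$. $\square$

### 3.4 Symmetric Nash equilibria for even $n$ and for all $n$

Let $A^n$ be the profile in which every player chooses $A=(0,\pi/2)$. It requires no further calculation.

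**Theorem 4** (Koh, Kumar, and Goh [3, Theorem 10]). *Consider the profile $A^n$ of $G^{(n)}_{\mathrm{QVD}}$.*

a) *For even $n$, every player volunteers with probability $1$ and has payoff $2-\frac1n$, and $A^n$ is a Nash equilibrium.*

b) *For odd $n$, every player abstains with probability $1$ and has payoff $0$, and $A^n$ is not a Nash equilibrium.*

*Proof.* Apply Lemma 1 and Theorem 2 with $\Phi=n\pi/2$ and $\sin^2\phi_a=1$. $\square$

For odd $n$, it suffices to round the phase $\pi/2$ down to a multiple of $\pi/n$. Let $B^n$ be the profile in which every player chooses $B=(0,\lfloor n/2\rfloor\pi/n)$.

**Corollary 5.** *For every $n\ge2$, the profile $B^n$ is a symmetric Nash equilibrium of $G^{(n)}_{\mathrm{QVD}}$ in which each player has payoff $2-\frac1n$.*

*Proof.* The phases sum to $\lfloor n/2\rfloor\pi$. Each lies in $[\frac\pi3,\frac\pi2]$, so its squared sine is at least $\frac34>\frac1n$. Apply Lemma 1 and Theorem 2. $\square$

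### 3.5 Pareto optimality

Efficiency follows by summing the payoffs, as in [3].

**Theorem 6** (Koh, Kumar, and Goh [3, Theorem 11]). *Any profile of $G^{(n)}_{\mathrm{QVD}}$ that pays every player $2-\frac1n$ is Pareto optimal.*

*Proof.* A profile paying someone more and nobody less would have total payoff above $2n-1$, contradicting (1). $\square$

Thus $Q^n$ and $B^n$ are Pareto optimal for all $n\ge2$, and $A^n$ is Pareto optimal for even $n$. By (2), each of these profiles pays strictly more than the classical symmetric equilibrium.

### 3.6 Arbitrary profiles and partial entanglement

Nothing above depends on this subsection. For completeness, we show that the same decomposition gives the general distribution of [3, Lemma 7], and hence the payoffs at every profile. For $S\subseteq[n]$, write $\bar S=[n]\setminus S$ and

$$
\Phi_S=\sum_{j\in S}\phi_j,\qquad w_S=\prod_{j\in S}\cos\tfrac{\theta_j}2\prod_{j\notin S}\sin\tfrac{\theta_j}2.
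$$

**Lemma 7.** *At any profile of $G^{(n)}_{\mathrm{QVD}}$, the set of volunteers equals $S$ with probability*

$$
\left|(-1)^{n-|S|}\,w_S\cos\Phi_S-\mathrm i^n\,w_{\bar S}\sin\Phi_{\bar S}\right|^2.
$$

*Proof.* Since $\langle1^n|Y^{\otimes n}|0^n\rangle=\mathrm i^n$, the remaining amplitude in Lemma 1 is

$$
\langle1^n|J^\dagger DJ|0^n\rangle=\tfrac12\mathrm i^{n+1}\left(\mathrm e^{\mathrm i\Phi}-\mathrm e^{-\mathrm i\Phi}\right)=-\mathrm i^n\sin\Phi.
$$

Let $|v_S\rangle$ be the basis vector with zeros exactly on $S$. Expand (3) using (4), and move the flips past $J^\dagger$. Since $F|0\rangle=-|1\rangle$ and $F|1\rangle=|0\rangle$, the term with phases on $S$ and flips on $\bar S$ is

$$
w_S\left((-1)^{n-|S|}\cos\Phi_S\,|v_S\rangle-\mathrm i^n\sin\Phi_S\,|v_{\bar S}\rangle\right).
$$

Only the terms for $S$ and $\bar S$ contribute to the coefficient of $|v_S\rangle$, which gives the formula. $\square$

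**Remark 8.** Replace $J$ by $\cos\frac\gamma2\,I-\mathrm i\sin\frac\gamma2\,Y^{\otimes n}$, where $0<\gamma\le\frac\pi2$. The two weights $\frac12$ in Lemma 1 become $\cos^2\frac\gamma2$ and $\sin^2\frac\gamma2$, so the amplitude becomes $\cos\Phi+\mathrm i\cos\gamma\sin\Phi$. The outcome is still unanimous, and the probability that nobody volunteers is $\sin^2\gamma\sin^2\Phi$.

The proof of Theorem 2 then applies with the flip paying $2-\sin^2\gamma\sin^2\beta$. A profile of phases is therefore an equilibrium if and only if

$$
\Phi\in\pi\mathbb Z\qquad\text{and}\qquad\sin^2\gamma\,\sin^2\phi_a\ge\tfrac1n\quad\text{for every }a\in[n].
$$

For $Q^n$ this reads $\sin\gamma\ge1/(\sqrt n\sin\frac\pi n)$, and for $A^n$ with $n$ even it reads $\sin\gamma\ge1/\sqrt n$. These are the thresholds of Hebdon and Koh [7].

## 4 Conclusion

The equilibrium theorems of [3] reduce to a comparison of two costs. When the players' phases sum to a multiple of $\pi$, everyone volunteers and pays $1/n$. A player $a$ who switches to the flip pays the whole cost with probability $\sin^2\phi_a$, and otherwise pays nothing. No two-parameter strategy beats both options, so the profile is an equilibrium exactly when $\sin^2\phi_a\ge1/n$ for every player.

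The limit of nine players is therefore a feature of the particular phase $\pi/n$. A suitable multiple of that phase gives a symmetric, Pareto optimal equilibrium for every $n\ge2$. We have not classified the equilibria in which some player uses a non-diagonal unitary.
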